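# Minimax Rates For Testing Whether One Noisy Curve Is A Smoothly Warped Copy Of Another

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two periodic functions of Sobolev smoothness $s$ ($s\ge1$, $s>d/2$) are observed on a regular $d$-dimensional grid of $n$ points. The errors are Gaussian and contemporaneously correlated, with unknown covariance. We study how well one can test whether the second function is a lagged copy of the first, and estimate its $L_2$ distance from the nearest such copy. The level and amplitude are unknown and bounded. The lag is an unknown function with bounded size and slope and Hölder smoothness $\alpha>1$. We find three regimes, common to both problems. If $\alpha\ge2s-1$ and $\alpha>1+d/2$, the minimax rate is exactly $n^{-2s/(4s+d+d/\alpha)}$. Up to logarithmic factors, it is $n^{-\alpha/(2\alpha+d)}$ if $s<\alpha\le2s-1$, and $n^{-s/(2s+d)}$ if $\alpha\le s$. One statistic, tuned to $s$ and $\alpha$, attains all three rates without estimating the covariance. The exponent is left open only for $2s-1<\alpha\le1+d/2$, a range which is empty when $s\ge1+d/4$.

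*Keywords:* Amplitude and phase variation; Curve registration; Image registration; Minimax testing; Self-modeling; Time warping; Unpredictable paths.

## 1 Introduction

When two responses are recorded together over time, it is natural to ask whether one of them repeats the other after a delay. Wang, Guo and Brown (2000) asked this about the hormones ACTH and cortisol. They fitted the two circadian curves jointly and tested whether the curves agree up to a level, an amplitude and a shift. The hypothesis was not rejected, and the average delay was estimated as 42 minutes. Two questions remain. First, a physiological delay need not be constant over the day. Second, a failure to reject is informative only if we know how large a difference in shape could have been detected. We therefore let the lag be an unknown smooth function, and ask for the smallest difference in shape that any procedure can detect.

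Variable lags, or warps, are a standard tool for comparing curves and images. Kneip and Gasser (1992) and Wang and Gasser (1997) developed methods to estimate them. Marron, Ramsay, Sangalli and Srivastava (2015) reviewed the problem of separating variation in timing from variation in shape. Härdle and Marron (1990) and Collier and Dalalyan (2015) tested the equality of two curves up to a parametric transformation.

Less is known about optimality. With a known lag, the minimax rate for testing equality and for estimating the $L_2$ distance is $n^{-2s/(4s+d)}$ (see Ingster and Suslina 2003, Lepski, Nemirovski and Spokoiny 1999). Gayraud and Pouet (2005) showed that composite null hypotheses of small entropy leave the testing rate unchanged. The closest work to ours is Collier (2012). For an unknown constant shift and $d=1$, he proved that the separation rate lies between $n^{-2s/(4s+1)}$ and $(\sqrt{\log n}/n)^{2s/(4s+1)}$. In these results the unknown alignment costs at most a logarithm. We know of no minimax result for this testing problem when the warps form an infinite-dimensional class.

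In this paper we show that a varying lag costs a power of $n$. We determine that power for Gaussian errors on a regular periodic grid, with curves of smoothness $s\ge1$, $s>d/2$, and lags of smoothness $\alpha>1$, except when $2s-1<\alpha\le1+d/2$. For the smoothness $s=2$ of cubic and thin plate splines there is no exception. Two conclusions follow.

* If the lag is no smoother than the curves, then deciding whether the curves have the same shape is as hard as estimating them, up to logarithms.
* If the lag is smooth enough, a new exponent $2s/(4s+d+d/\alpha)$ appears. It is caused by weak, rapidly oscillating signals whose alignment cannot be found.

Section 2 gives the model, the statistic and its risk bound. Section 3 gives the lower bounds. We return to the hormone problem in section 4 and list open questions in section 5. All proofs are in the Appendix.

## 2 Models and Estimation

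### 2.1 Bivariate Models With a Varying Lag

Let $\mathbb T=\mathbb R^d/\mathbb Z^d$. The case $d=1$ describes daily rhythms and $d=2$ describes images. Let $n=m^d$ with $m$ even, and let $t_1,\dots,t_n$ be the grid $m^{-1}\mathbb Z^d/\mathbb Z^d$. We observe

$$y_{ki}=f_k(t_i)+\epsilon_{ki},\qquad k=1,2;\ i=1,\dots,n. \tag{1}$$

The pairs $(\epsilon_{1i},\epsilon_{2i})$ are independent $\mathrm N(0,\Sigma)$. The matrix $\Sigma$ is positive definite and unknown, with $\mathrm{tr}\,\Sigma\le\sigma^2$.

Write $\|\cdot\|$ for the $L_2$ norm, $e_j(t)=\exp(2\pi\sqrt{-1}\,j\cdot t)$, and $u^{[j]}$ for the coefficient of $e_j$ in $u$. Let $\|u\|_s^2=\sum_j(1+|j|^2)^s|u^{[j]}|^2$. The pair $f=(f_1,f_2)$ belongs to

$$\mathcal F=\{f:\|f_1\|_s\le R,\ \|f_2\|_s\le R\}.$$

**Throughout the paper $s\ge1$, $s>d/2$ and $\alpha>1$.** Let $\ell=\lceil\alpha\rceil-1$, and define the Hölder seminorm

$$[u]_\alpha=\max_{|\nu|=\ell}\ \sup_{x\ne y}\frac{|\partial^\nu u(x)-\partial^\nu u(y)|}{|x-y|^{\alpha-\ell}}.$$

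Fix $L\ge1$. The class $\mathcal C$ of lags consists of all $c=(c_1,\dots,c_d):\mathbb T\to\mathbb R^d$ with

$$\sup|c|\le1/8,\qquad \sup\|\nabla c\|_{op}\le1/2,\qquad \max_l\,[c_l]_\alpha\le L.$$

The associated warp is $\gamma_c(t)=t-c(t)$. For $\theta=(a,b,c)\in\Theta=[-L,L]^2\times\mathcal C$, put

$$\Delta_\theta=f_2-a-b\,f_1\circ\gamma_c,\qquad D(f)=\inf_{\theta\in\Theta}\|\Delta_\theta\|. \tag{2}$$

Thus $D(f)$ measures the part of $f_2$ that is not explained by any lagged copy of $f_1$. We want to estimate $D(f)$, and to test within $\mathcal F$

$$\mathrm H_0:D(f)=0,\qquad \mathrm H_1:D(f)\ge\delta. \tag{3}$$

Let $\mu=\max(\alpha,s)$ and

$$r_n=\max\left\{n^{-\frac{2s}{4s+d+d/\alpha}},\,n^{-\frac{\mu}{2\mu+d}}\right\}
=\begin{cases}n^{-s/(2s+d)},&\alpha\le s,\\ n^{-\alpha/(2\alpha+d)},&s<\alpha\le2s-1,\\ n^{-2s/(4s+d+d/\alpha)},&\alpha\ge2s-1.\end{cases} \tag{4}$$

The letters $C$ and $\kappa$ denote positive constants that may change between occurrences. They depend only on $s,d,\alpha,R,L,\sigma$, and in the lower bounds also on $\Sigma$.

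### 2.2 Estimation of the Distance

Split the grid into $I_1$ and $I_2$ according to whether the first coordinate is an odd or an even multiple of $1/m$. Let $N=\lceil r_n^{-1/s}\rceil$, which is less than $m/4$ for large $n$. On each half compute the series estimates

$$\hat f_k^{(h)}=\sum_{|j|_\infty\le N}\Big(\frac2n\sum_{i\in I_h}y_{ki}\,\overline{e_j(t_i)}\Big)e_j,\qquad h,k=1,2.$$

For a pair $u=(u_1,u_2)$ let $M_\theta u=u_2-b\,u_1\circ\gamma_c$. Define

$$T(\theta)=\big\langle M_\theta\hat f^{(1)}-a,\ M_\theta\hat f^{(2)}-a\big\rangle,\qquad \hat D=\inf_{\theta\in\Theta}\{\max(T(\theta),0)\}^{1/2}. \tag{5}$$

Multiplying two independent estimates is a familiar device for quadratic functionals (Bickel and Ritov 1988). It is useful here because correlated errors resemble a copy with lag zero. An ordinary squared residual has a bias of order $N^d/n$ that depends on both $\Sigma$ and the lag, and this is much larger than $r_n^2$ when $\alpha>s$. The noise terms in (5) have mean zero for every $\Sigma$ and $\theta$.

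### 2.3 Properties of the Estimate

**Theorem 1** *For all large $n$, all $f\in\mathcal F$ and all $\Sigma$ with $\mathrm{tr}\,\Sigma\le\sigma^2$,*
$$\mathrm E|\hat D-D(f)|\le C r_n.$$

By Markov's inequality, the test that rejects $\mathrm H_0$ when $\hat D>\delta/2$ has error probabilities adding to at most $4Cr_n/\delta$. Also, $\hat D\pm Cr_n/p$ covers $D(f)$ with probability at least $1-p$. Neither statement needs the lag to be identifiable.

## 3 Lower Bounds

Fix any positive definite $\Sigma$ and suppose that it is known. Let $\mathrm{err}_n(\delta)$ be the infimum, over all tests of (3), of the sum of the maximal type I and type II error probabilities. Guessing achieves the value 1.

**Theorem 2** *If $\alpha>1+d/2$, there is $\kappa>0$ such that*
$$\mathrm{err}_n\big(\kappa\, n^{-2s/(4s+d+d/\alpha)}\big)\to1 .$$

The proof compares a random signal and its randomly warped copy with two independent random signals. The second moment of the likelihood ratio is governed by the overlap of two independent lags, that is, the size of the set where they agree to within one wavelength. We construct a multiscale random lag whose overlap has an exponential moment at the level given by the entropy of $\mathcal C$.

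The use of overlaps follows Arias-Castro, Candès, Helgason and Zeitouni (2008), who detect a path in a lattice; see also Arias-Castro, Lugosi and Verzelen (2017). Our random lag is a smooth relative of the unpredictable paths of Benjamini, Pemantle and Peres (1998) and Häggström and Mossel (1998). Its moments are bounded by local nondeterminism, in the spirit of Berman (1973). An additional difficulty here is that a warp stretches the signal, and so leaves a trace in the second curve alone.

**Theorem 3** *For every $\alpha>1$ there is $\kappa>0$ such that, with $q=2\ell+4+d$,*
$$\mathrm{err}_n\big(\kappa\, n^{-\mu/(2\mu+d)}(\log n)^{-q}\big)\to1 .$$

The obstacle in Theorem 3 is different. Where $f_1$ is linear, $f_2$ displays the lag directly, and one must decide whether that lag belongs to $\mathcal C$. We use the moment matching method of Lepski, Nemirovski and Spokoiny (1999); see also Juditsky and Nemirovski (2002) and Cai and Low (2011).

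An estimate of $D(f)$ with maximal mean absolute error $x$ gives $\mathrm{err}_n(\delta)\le4x/\delta$. Both lower bounds therefore carry over to estimation. Together with Theorem 1 and (4) they give the main result.

**Corollary 1** *Consider the minimax separation rate for (3) and the minimax mean absolute error for $D(f)$ over $\mathcal F$, with $\Sigma$ known or unknown.*

*(a) If $\alpha\ge2s-1$ and $\alpha>1+d/2$, both are of exact order $n^{-2s/(4s+d+d/\alpha)}$.*

*(b) If $\alpha\le2s-1$, both lie between constant multiples of $r_n(\log n)^{-q}$ and $r_n$.*

*If $s\ge1+d/4$, every $\alpha>1$ falls under (a) or (b).*

## 4 Associations Between Hormones

Take $d=1$ and $s=2$, the setting of periodic cubic splines. On a 24 hour cycle, $\mathcal C$ allows delays of up to three hours. Table 1 lists the order of the smallest detectable difference in shape.

| smoothness of the lag | rate | precision |
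|---|---|---|
| $1<\alpha\le2$ | $n^{-2/5}$ | up to logarithms |
| $2<\alpha<3$ | $n^{-\alpha/(2\alpha+1)}$ | up to logarithms |
| $\alpha\ge3$ | $n^{-4/(9+1/\alpha)}$ | exact order |

Table 1: Minimax rates for $d=1$ and $s=2$. The rate for a known lag is $n^{-4/9}$.

If the delay has no more than the two derivatives assumed for the hormone curves, then fitting the curves and comparing the aligned fits is essentially optimal. A polynomial improvement is possible exactly when the delay is smoother than the curves.

The confidence interval in section 2.3 also allows a positive conclusion. Its upper endpoint certifies that two rhythms are close in shape, which a large p-value cannot do. These are asymptotic statements about one pair of series; we have not reanalyzed the eight-subject data of Wang, Guo and Brown (2000).

## 5 Discussion

As the lag becomes rougher, the difficulty of comparing two shapes moves from that of signal detection to that of function estimation. In the cases covered by Corollary 1, a fixed nonsingular contemporaneous correlation does not change the exponent, whether or not it is known.

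Several questions are not settled here. For $2s-1<\alpha\le1+d/2$ we do not know whether $r_n$ is optimal. The condition $\alpha>1+d/2$ is what makes the stretching of the signal undetectable in our construction, and below it a better test may exist. We have not found the correct logarithmic factor in Corollary 1(b). Our statistic uses the value of $s$, and the constants in the test and the interval use $R$ and $\sigma$. Finally, the minimization in (5) is not convex, and we make no claim about its computational cost.

## 6 Appendix

### Preliminaries

We use three classical results.

* The class $\mathcal C$ can be covered by $\exp(C\eta^{-d/\alpha})$ sup-norm balls of radius $\eta\le1$ (Kolmogorov and Tikhomirov 1959). The same bound then holds for $\Theta$ with the metric $|\theta-\theta'|=\max(|a-a'|,|b-b'|,\|c-c'\|_\infty)$.
* A separable centered Gaussian process satisfies $\mathrm E\sup|X_\theta|\le\mathrm E|X_{\theta_0}|+C\int_0^\infty\sqrt{\log\mathcal N(\eta)}\,d\eta$, where $\mathcal N$ is the covering number for its canonical metric (Dudley 1967).
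* A centered Gaussian vector $g$ satisfies $\mathrm P(\|g-u\|\le x)\le\mathrm P(\|g\|\le x)$ for each fixed $u$ (Anderson 1955).

For $c\in\mathcal C$, the map $\gamma_c$ is a diffeomorphism of $\mathbb T$ with Jacobian at least $2^{-d}$. Since $\mathcal C$ is convex, integrating along the segment from $c$ to $c'$ gives

$$\|M_\theta u\|\le C\|u\|,\qquad \|(M_\theta-M_{\theta'})u\|\le C(\|u\|+\|\nabla u\|)\,|\theta-\theta'|. \tag{6}$$

Let $\Lambda=(m/2)\mathbb Z\times m\mathbb Z^{d-1}$. Suppose that $\mathcal J$ lies in one coset of $\Lambda$ and that $|j|_\infty\ge m/4$ on $\mathcal J$. Since $2s>d$, the Cauchy–Schwarz inequality gives

$$\Big(\sum_{j\in\mathcal J}|u^{[j]}|\Big)^2\le Cm^{-2s}\sum_{j\in\mathcal J}|j|^{2s}|u^{[j]}|^2. \tag{7}$$

### Proof of Theorem 1

Let $\mathcal V$ be the space of pairs of real trigonometric polynomials with frequencies $|j|_\infty\le N$. Write $\hat f^{(h)}=\bar f^{(h)}+\xi^{(h)}$, where $\bar f^{(h)}$ is the mean. The $e_j$ with $|j|_\infty\le N$ are orthogonal on each half of the grid. Hence $\xi^{(1)}$ and $\xi^{(2)}$ are independent centered Gaussian elements of $\mathcal V$, with covariance operators at most $(2\sigma^2/n)I$. In particular $\mathrm E\|\xi^{(h)}\|^2\le CN^d/n$.

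The $j$th coefficient of $\bar f_k^{(h)}$ is $f_k^{[j]}$ plus a signed sum of the other coefficients in the coset $j+\Lambda$. By (7), $\bar f^{(h)}$ is within $Cm^{-s}$ of the projection of $f$ on $\mathcal V$. Since $s\ge1$,

$$\|\bar f^{(h)}-f\|\le CN^{-s}\le Cr_n,\qquad \|\nabla\bar f^{(h)}\|\le C.$$

Put $\Delta^{(h)}_\theta=M_\theta\bar f^{(h)}-a$ and $x_\theta=\|\Delta_\theta\|+r_n$. By (6), $\|\Delta_\theta^{(h)}-\Delta_\theta\|\le Cr_n$, and both $\Delta^{(h)}_\theta$ and $x_\theta$ are $C$-Lipschitz in $\theta$. Expanding (5) gives

$$Z:=\sup_\theta\frac{|T(\theta)-\|\Delta_\theta\|^2|}{x_\theta}\le Cr_n+Z_1+Z_2+\frac{Z_3}{r_n},$$

where

$$Z_h=\sup_\theta\big|\langle\Delta_\theta^{(3-h)}/x_\theta,\ M_\theta\xi^{(h)}\rangle\big|\quad(h=1,2),\qquad Z_3=\sup_\theta\big|\langle M_\theta\xi^{(1)},M_\theta\xi^{(2)}\rangle\big|.$$

We claim that $\mathrm EZ\le Cr_n$. If $\alpha\le s$, then $N^d/n\le Cr_n^2$, and the claim follows from (6) and the Cauchy–Schwarz inequality.

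Let $\alpha>s$, so that $\alpha>d/2$. Suppose that $v_\theta\in\mathcal V$ satisfies $\|v_\theta\|\le C$ and $\|v_\theta-v_{\theta'}\|\le C|\theta-\theta'|/\eta$ for some $\eta\le1$. The entropy integral converges, and Dudley's bound gives

$$\mathrm E\sup_\theta|\langle v_\theta,\xi^{(h)}\rangle|\le Cn^{-1/2}\eta^{-d/(2\alpha)}. \tag{8}$$

As an operator from $\mathcal V$ to $L_2$, $M_\theta$ is bounded by $C$ and is $CN$-Lipschitz in $\theta$. Condition on $\xi^{(1)}$ and apply (8) with $v_\theta=M_\theta^*M_\theta\xi^{(1)}/\|\xi^{(1)}\|$ and $\eta=1/N$. By (4),

$$\mathrm EZ_3\le Cn^{-1}N^{(d+d/\alpha)/2}\le Cr_n^2 .$$

Next, $\Delta_\theta^{(3-h)}/x_\theta$ is bounded by $C$ and is $(C/r_n)$-Lipschitz. Also $N\le C/r_n$. So (8) applies to $v_\theta=M_\theta^*\Delta_\theta^{(3-h)}/x_\theta$ with $\eta=r_n$. By (4) again,

$$\mathrm EZ_h\le Cn^{-1/2}r_n^{-d/(2\alpha)}\le Cr_n .$$

This proves the claim.

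Let $S_\theta=\{\max(T(\theta),0)\}^{1/2}$. If $\|\Delta_\theta\|\ge r_n$, then $|S_\theta-\|\Delta_\theta\||\le Zx_\theta/\|\Delta_\theta\|\le2Z$. Otherwise $|S_\theta-\|\Delta_\theta\||\le(2Zr_n)^{1/2}\le Z+r_n$. Taking infima over $\theta$ gives $|\hat D-D(f)|\le2Z+r_n$. ∎

### Reduction to white noise

Let $\sigma_0^2$ be the smallest eigenvalue of $\Sigma$ and let $\varepsilon^2=\sigma_0^2/n$. Consider the observations

$$Y_k=f_k+\varepsilon\dot W_k,\qquad k=1,2, \tag{9}$$

where the $\dot W_k$ are independent white noises on $\mathbb T$. The next lemma is the easy direction of the equivalence of Brown and Low (1996) and Reiß (2008).

**Lemma 1** *Suppose that priors $\pi_0$ and $\pi_1$ give probability tending to one to $\mathcal F\cap\mathrm H_0$ and $\mathcal F\cap\mathrm H_1$ respectively. If the total variation distance between the two mixture laws of (9) tends to zero, then $\mathrm{err}_n(\delta)\to1$.*

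[Proof] Let $P$ be the projection on the frequencies $|j|_\infty<m/2$. These are orthogonal on the grid. Evaluate $PY_k$ on the grid and add independent Gaussian noise in the orthogonal complement in $\mathbb R^n$. This yields the values $Pf_k(t_i)$ with independent $\mathrm N(0,\sigma_0^2)$ errors. Then add independent $\mathrm N(0,\Sigma-\sigma_0^2I)$ pairs. The result follows model (1), with $Pf$ in place of $f$.

By (7), $\sum_i(f_k-Pf_k)^2(t_i)\le Cnm^{-2s}\to0$ uniformly on $\mathcal F$. So every test in (1) gives a randomized test in (9) with the same error probabilities up to $o(1)$. Averaging these probabilities over the priors proves the lemma. ∎

### Proof of Theorem 2

*Step 1: the random lag.* In this proof let $N=\lceil n^{2/(4s+d+d/\alpha)}\rceil$. Choose $B=2^J$ with $B^\alpha\le N<(2B)^\alpha$, and fix

$$1<\beta<\min(2,\ \alpha-d/2).$$

Let $\zeta$ be smooth, equal to 1 on $[-1/2,1/2]^d$ and supported in $(-1,1)^d$. With the bumps extended periodically, define

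$$c(t)=\frac{\kappa_0}{N}\Big[B^\beta U_0+\sum_{j=1}^J2^{\beta(J-j)}\sum_{x\in2^{-j}\mathbb Z^d/\mathbb Z^d}U_{j,x}\,\zeta(2^j(t-x))\Big]. \tag{10}$$

The $U$'s are independent and uniform on $[-1,1]^d$.

At most $2^d$ bumps of each level are nonzero at any point. So the inner sum at level $j$ has derivatives of order $|\nu|$ bounded by $C2^{j|\nu|}$, and Hölder seminorm at most $C2^{j\alpha}$. Summing the geometric series gives

$$[c_l]_\alpha\le C\kappa_0,\qquad \sup|c|+\sup\|\nabla c\|_{op}\le CB^{\beta-\alpha},\qquad \sup|\partial^\nu c|\le CN^{|\nu|-1}\quad(1\le|\nu|\le\lceil s\rceil). \tag{11}$$

Fix $\kappa_0$ so that $[c_l]_\alpha\le L$. For large $n$, every realization then lies in $\mathcal C$ and satisfies $\sup|c|\le1/16$.

Let $w(x)=(1+|x|)^{-d-1}$. The overlap of two lags is

$$O(c,\tilde c)=\int_{\mathbb T}w\big(N(c(t)-\tilde c(t))\big)\,dt .$$

**Lemma 2** *There is $\kappa_1>0$ such that independent copies $c,\tilde c$ of (10) satisfy $\mathrm E\exp\{\kappa_1B^dO(c,\tilde c)\}\to1$.*

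[Proof] Let $X=N(c-\tilde c)$. Take points $z_1,\dots,z_k\in\mathbb T$ with $k\ge2$. Let $\varrho\le1/2$ be the sup-norm distance in $\mathbb T$ from $z_k$ to $\{z_1,\dots,z_{k-1}\}$.

Suppose that $\varrho\ge2/B$, and let $j$ be the smallest integer with $2^{1-j}\le\varrho$. Then $2\le j\le J$ and $2^{J-j}>B\varrho/4$. Choose a level $j$ grid point $x$ within $2^{-j-1}$ of $z_k$. Its bump equals 1 at $z_k$ and vanishes at $z_1,\dots,z_{k-1}$.

Condition on all variables except the coefficient $U_{j,x}$ of $c$. Then $X(z_1),\dots,X(z_{k-1})$ are fixed, and $X(z_k)$ is uniform on a cube of side at least $2\kappa_0(B\varrho/4)^\beta$. Since $w$ is integrable,

$$\mathrm E\prod_{i\le k}w(X(z_i))\le C(1+B\varrho)^{-\beta d}\ \mathrm E\prod_{i<k}w(X(z_i)).$$

This also holds when $\varrho<2/B$, because $w\le1$. Since $\beta>1$, integration over $z_k$ gives

$$\mathrm EO^k\le C(k-1)B^{-d}\,\mathrm EO^{k-1}.$$

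Conditioning on all variables except $U_0$ gives $\mathrm EO\le CB^{-\beta d}$. Hence, for a constant $C_2$,

$$\mathrm EO^k\le(k-1)!\,C_2^k\,B^{-\beta d}B^{-d(k-1)} .$$

With $\kappa_1=1/(2C_2)$, the exponential moment is at most $1+B^{-(\beta-1)d}\sum_{k\ge1}2^{-k}/k\to1$. ∎

*Step 2: the priors.* Let $\delta_0\le1$ be a small constant to be chosen. The constants $C$ below do not depend on it. Put

$$\delta_1=\delta_0N^{-s},\qquad v=\frac{\delta_1^2}{\varepsilon^2N^d},\qquad \lambda=v^2N^d .$$

By the choice of $N$, and because $\alpha>3/2$,

$$\lambda\le C\delta_0^4N^{d/\alpha}\le C\delta_0^4B^d,\qquad v\to0,\qquad N^dv^6\le CN^{d(3/\alpha-2)}\to0 . \tag{12}$$

Let $\chi$ be smooth and even, with $0\le\chi\le1$, equal to 1 on $[-1/2,1/2]^d$ and supported in $[-1,1]^d$. Let $K$ be the operator with $Ke_j=v\chi(j/N)e_j$. Let $g$ and $\tilde g$ be independent real centered Gaussian trigonometric polynomials with covariance operator $\varepsilon^2K$, independent of $c$. The priors are

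$$\pi_0:\ f=(g,\ g\circ\gamma_c),\qquad \pi_1:\ f=(g,\ \tilde g).$$

With probability tending to one, $\|g\|$ and $\|\tilde g\|$ are at most $C\delta_1$. We work on this event. Then $\|g\|_s,\|\tilde g\|_s\le C\delta_0$. The chain rule and (11) give $\|\partial^\nu(g\circ\gamma_c)\|\le CN^{|\nu|}\|g\|$ for $|\nu|\le\lceil s\rceil$. By interpolation, $\|g\circ\gamma_c\|_s\le CN^s\|g\|\le C\delta_0$. For small $\delta_0$ both priors therefore concentrate on $\mathcal F$, and $D(f)=0$ under $\pi_0$.

To bound $D(f)$ under $\pi_1$, fix $g$ with $\|g\|\le C\delta_1$, so that $\|\nabla g\|\le CN\delta_1$. Cover $a$, $b$ and the lag at small multiples of the scales $\delta_1$, $1$ and $1/N$. By (6), the set of all lagged copies $a+b\,g\circ\gamma$ then has an $L_2$ net of radius $\delta_1/4$ whose log cardinality is at most

$$C(\log n+N^{d/\alpha})=o(N^d).$$

At least $N^d$ frequencies have $\chi(j/N)=1$. By Anderson's inequality and the chi-square lower tail bound, each point $u$ of the net satisfies

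$$\mathrm P(\|\tilde g-u\|\le\delta_1/2)\le\mathrm P(\chi^2_{N^d}\le N^d/2)\le \exp(-N^d/16).$$

A union bound shows that $D(f)\ge\delta_1/4$ with $\pi_1$-probability tending to one.

*Step 3: the second moment.* Let $P_*$ be the mixture law of (9) under $\pi_1$. Let $P_c$ be the mixture law under $\pi_0$ given $c$, and let $\mathcal L_c=dP_c/dP_*$.

**Lemma 3** *Uniformly over pairs $c,\tilde c$ of realizations of (10),*
$$\log\mathrm E_*(\mathcal L_c\mathcal L_{\tilde c})\le C_1\lambda\,O(c,\tilde c)+o(1),$$
*where $C_1$ does not depend on $\delta_0$.*

[Proof] Write $\gamma=\gamma_c$ and $Uu=u\circ\gamma$. A tilde marks the corresponding objects for $\tilde c$. Let $S=(I+K)^{-1/2}$. The pair $(SY_1,SY_2)/\varepsilon$ is centered Gaussian. Its covariance is $I$ under $P_*$ and $I+A$ under $P_c$, where

$$A=\begin{pmatrix}0&A_{21}^*\\A_{21}&A_{22}\end{pmatrix},\qquad A_{21}=SUKS,\qquad A_{22}=S(UKU^*-K)S .$$

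The operator $A$ has rank at most $CN^d$ and norm at most $Cv\to0$. A Gaussian integral in the finite-dimensional span of the ranges of $A$ and $\tilde A$ gives $\mathrm E_*(\mathcal L_c\mathcal L_{\tilde c})=\det(I-A\tilde A)^{-1/2}$. Therefore

$$2\log\mathrm E_*(\mathcal L_c\mathcal L_{\tilde c})=\sum_{k\ge1}\frac{\mathrm{tr}\,(A\tilde A)^k}{k}. \tag{13}$$

The terms with $k\ge3$ add to at most $CN^dv^6$ in absolute value, which is $o(1)$ by (12). It remains to bound the first two terms.

Let $G=I-S^2$ and $F=KS^2K$. The operators $K$, $G$ and $F$ are convolutions, and we use the same letters for their kernels. Their symbols, divided by $v$, $v$ and $v^2$ respectively, are smooth compactly supported functions of $j/N$ with derivatives bounded uniformly in $v$. Let $|u|_{\mathbb T}$ be the distance from $u$ to $\mathbb Z^d$. By Poisson summation, for every $p$,

$$\frac{|\nabla K(u)|}{vN}+\frac{|G(u)|}{v}+\frac{|F(u)|}{v^2}\le\frac{C_pN^d}{(1+N|u|_{\mathbb T})^{p}} . \tag{14}$$

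We first bound $A_{22}$, which describes the stretching. The kernel of $UKU^*-K$ is $K(\gamma(t)-\gamma(t'))-K(t-t')$. Let $u$ be the shortest representative of $t-t'$. The two arguments of $K$ differ by at most $|u|\sup\|\nabla c\|_{op}\le|u|/2$. By the mean value theorem and (14), the kernel is bounded by

$$C_p\sup\|\nabla c\|_{op}\ vN^d(1+N|u|)^{1-p}.$$

Together with (11), (12) and $\beta<\alpha-d/2$, this bounds the Hilbert–Schmidt norm:

$$\|A_{22}\|_{HS}^2\le C\lambda\sup\|\nabla c\|_{op}^2\le CB^{d+2\beta-2\alpha}\to0 . \tag{15}$$

Now split $A$ and $\tilde A$ into their block diagonal and block off-diagonal parts, and expand $(A\tilde A)^k$ for $k=1,2$. A product with exactly one diagonal factor is off-diagonal, so its trace is zero. A product with two or more diagonal factors has trace $o(1)$, by (15). The product with no diagonal factor has trace $2\,\mathrm{tr}(\tilde A_{21}A_{21}^*)^k$. By cyclicity of the trace,

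$$\mathrm{tr}\,(A\tilde A)^k=2\,\mathrm{tr}\,H^k+o(1),\qquad H=\tilde UFU^*S^2,\qquad k=1,2. \tag{16}$$

The operator $H$ has finite rank and the continuous kernel

$$H(t,t')=F(\tilde\gamma(t)-\gamma(t'))-\int F(\tilde\gamma(t)-\gamma(x))\,G(x-t')\,dx .$$

Since $\gamma$ is $3/2$-Lipschitz,

$$1+N|\tilde\gamma(t)-\gamma(t')|_{\mathbb T}\le\big(1+N|\tilde\gamma(t)-\gamma(x)|_{\mathbb T}\big)\big(1+\tfrac32N|x-t'|_{\mathbb T}\big).$$

Apply (14) with $p=2d+2$ for $F$ and $p=3d+3$ for $G$. This gives

$$|H(t,t')|\le C\lambda\,\big(1+N|\tilde\gamma(t)-\gamma(t')|_{\mathbb T}\big)^{-2d-2}. \tag{17}$$

Setting $t'=t$ and integrating yields $|\mathrm{tr}\,H|\le C\lambda\,O(c,\tilde c)$.

For $\mathrm{tr}\,H^2=\iint H(t,t')H(t',t)\,dt\,dt'$, let $u$ again be the shortest representative of $t-t'$, and put

$$\varrho_1=|u-\tilde c(t)+c(t')|_{\mathbb T},\qquad \varrho_2=|-u-\tilde c(t')+c(t)|_{\mathbb T}.$$

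These are the two distances that appear in (17). If $|u|>1/4$, then $\varrho_1\ge|u|-1/8\ge|u|/2$. If $|u|\le1/4$, both are Euclidean norms, and subtracting the two vectors gives

$$\varrho_1+\varrho_2\ge2|u|-|c(t)-c(t')|-|\tilde c(t)-\tilde c(t')|\ge|u| .$$

In both cases $|u|\le2(\varrho_1+\varrho_2)$. It follows that $|c(t)-\tilde c(t)|\le\varrho_1+\tfrac32|u|\le4(\varrho_1+\varrho_2)$. By (17),

$$|H(t,t')H(t',t)|\le C\lambda^2\,w(Nu)\,w\big(N(c(t)-\tilde c(t))\big).$$

Integrating, $|\mathrm{tr}\,H^2|\le C\lambda^2N^{-d}O(c,\tilde c)=Cv^2\lambda\,O(c,\tilde c)$. The lemma now follows from (13) and (16). ∎

*Step 4: conclusion.* By (12) we may choose $\delta_0$ so small that $C_1\lambda\le\kappa_1B^d$. The likelihood ratio of the two mixtures is the average of $\mathcal L_c$ over $c$. By Lemmas 2 and 3 its second moment under $P_*$ is at most

$$(1+o(1))\,\mathrm E\exp\{\kappa_1B^dO(c,\tilde c)\}\to1 .$$

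So the total variation distance tends to zero. Lemma 1 applies with $\delta=\delta_1/4$, which has the order stated in the theorem. ∎

### Proof of Theorem 3

Let $\mathbb B_r$ be the closed ball of radius $r$ about the origin, and let $[\cdot]_{\alpha,r}$ be the Hölder seminorm restricted to it. Fix a smooth $\psi$ supported in $\mathbb B_1$ with $[\psi]_\alpha=L$. Since $\psi$ vanishes outside $\mathbb B_1$, we also have $[\psi]_{\alpha,2}=L$.

**Lemma 4** *If $[u]_{\alpha,3}\le L$ and $0<\tau\le1$, then $\|(1+\tau)\psi-u\|_{L_2(\mathbb B_3)}\ge\kappa\tau^{\ell+2+d/2}$.*

[Proof] Let a subscript $\omega\le1$ denote convolution with a smooth probability density supported in $\mathbb B_\omega$, obtained by rescaling a fixed one. Then $[u_\omega]_{\alpha,2}\le L$. On $\mathbb B_2$ the seminorm is bounded by a constant times the supremum of the derivatives of order $\ell+1$. With $\phi=(1+\tau)\psi-u$, it follows that

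$$(1+\tau)L\le2[\psi-\psi_\omega]_{\alpha,2}+[\phi_\omega]_{\alpha,2}+[u_\omega]_{\alpha,2}\le C\omega+C\omega^{-\ell-1-d/2}\|\phi\|_{L_2(\mathbb B_3)}+L .$$

Take $\omega$ to be a small constant times $\tau$. ∎

**Lemma 5** *Let $p\ge1$ be an integer and $\tau=p^{-2}$. There are laws $\Pi_0$ on $[-1,1]$ and $\Pi_1$ on $[-1,2]$ with the same first $p$ moments, such that $\Pi_1\{1+\tau\}\ge1/2$.*

[Proof] Let $l_0,\dots,l_p$ be the values at $1+\tau$ of the Lagrange polynomials for the nodes $\cos(i\pi/p)$, $i=0,\dots,p$. Then $\sum l_i=1$, and $l_i$ has sign $(-1)^i$. The Chebyshev polynomial of degree $p$ equals $(-1)^i$ at the $i$th node. Interpolating it gives

$$\sum|l_i|=\cosh\{p\,\mathrm{arccosh}(1+\tau)\}\le\cosh\sqrt2<3 .$$

Let one measure put mass $\max(l_i,0)$ at the $i$th node. Let the other put mass $\max(-l_i,0)$ there, and mass 1 at $1+\tau$. They give equal integrals to all polynomials of degree at most $p$. Their common total mass is $(1+\sum|l_i|)/2<2$. Normalize them. ∎

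Let $h=n^{-1/(2\mu+d)}$ and $\Omega=[-1/8,1/8]^d$. Fix $\Gamma\ge3$ such that $2\sup|\partial^\nu\psi|\le L\Gamma^{\alpha-\ell}$ for all $|\nu|=\ell$. Choose $M\asymp h^{-d}$ disjoint balls of radius $\Gamma h$ in $\Omega$, with centers $x_i$. For $z\in[-2,2]^M$ define the periodic function

$$u_z(t)=h^\alpha\sum_{i=1}^Mz_i\,\psi\big((t-x_i)/h\big).$$

If all $|z_i|\le1$, then $[u_z]_\alpha\le L$. Indeed, for two points that meet the support of at most one bump, this follows from $[\psi]_\alpha=L$. Two points in different supports are at least $\Gamma h$ apart, and the bound follows from the choice of $\Gamma$. Also $u_z$ and $\nabla u_z$ tend to zero uniformly. Thus $(u_z,0,\dots,0)\in\mathcal C$ for large $n$.

Let $t^{(1)}$ denote the first coordinate of $t$. Let $\varphi$ be a smooth periodic function of $t^{(1)}$ that equals $t^{(1)}$ when $|t^{(1)}|\le1/4$. With $\eta=\eta_0h^{\mu-\alpha}$, put

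$$f_1=\eta\varphi,\qquad f_2=L\eta(\varphi-u_z).$$

Interpolation between integer orders gives $\|u_z\|_s\le Ch^{\alpha-s}$. Since $\mu=\max(\alpha,s)$, we have $f\in\mathcal F$ when $\eta_0$ is a small constant. Let $p=\lceil\log n\rceil$. Under $\pi_0$ and $\pi_1$, draw the $z_i$ independently from $\Pi_0$ and $\Pi_1$ respectively.

Under $\pi_0$ we have $f_2=Lf_1\circ\gamma_c$ with $c=(u_z,0,\dots,0)$, so $\mathrm H_0$ holds.

Under $\pi_1$, at least $M/4$ of the $z_i$ equal $1+\tau$ with probability tending to one. Take any $\theta\in\Theta$. For $t\in\Omega$, the point $\gamma_c(t)$ lies in the region where $\varphi$ is linear. Hence on $\Omega$

$$\Delta_\theta=-L\eta(u_z-u),\qquad u=(b/L)c_1+\text{an affine function}.$$

Since $\ell\ge1$ and $|b|\le L$, the seminorm of $u$ on $\Omega$ is at most $L$. Rescale, and apply Lemma 4 on each ball with $z_i=1+\tau$. This gives

$$\|\Delta_\theta\|^2\ge\kappa M\eta^2h^{2\alpha+d}\tau^{2\ell+4+d}.$$

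Therefore $D(f)\ge\kappa h^\mu(\log n)^{-q}$.

It remains to compare the mixtures in (9). They differ only in the coefficients of $Y_2$ along the $M$ orthogonal bumps. After centering and scaling, these coefficients are independent $\mathrm N(\bar vz_i,1)$ given $z$, where

$$\bar v=L\eta h^{\alpha+d/2}\|\psi\|/\varepsilon=L\eta_0\|\psi\|/\sigma_0 .$$

Choose $\eta_0$ so that $\bar v\le1/2$. Expand the two mixture densities of one coefficient, relative to $\mathrm N(0,1)$, in Hermite polynomials. The squared $L_2$ distance between them is

$$\sum_{j>p}\frac{\bar v^{2j}}{j!}\Big(\int z^j\,d(\Pi_1-\Pi_0)\Big)^2\le4\sum_{j>p}\frac{(2\bar v)^{2j}}{j!}\le\frac{C}{(p+1)!}.$$

The total variation distance for all $M\le n$ coefficients is therefore at most $Cn\{(p+1)!\}^{-1/2}\to0$. Lemma 1 completes the proof. ∎
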